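\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ev}{\mathrel{|\!\!\sim}}
\newcommand{\sev}{\mathrel{|\!\!\sim_{\preceq}}}
\newcommand{\wev}{\mathrel{|\!\!\sim^{w}_{\preceq}}}
\newcommand{\To}{\Rightarrow}
\newcommand{\sbs}{\subseteq}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\MC}{\mathbf{MC}}
\newcommand{\TC}{\mathbf{TC}}
\newcommand{\wdTC}{\mathbf{wd}\text{-}\mathbf{TC}}
\newcommand{\dTC}{\mathbf{d}\text{-}\mathbf{TC}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Entrenchment without Disjunction:\\ Lower Bounds for Weak Maxiconsistent Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Georgatos represented preferential inference by partial entrenchments satisfying Weak Left Disjunction, on which his two inference schemes agree. We determine the cost of dropping that condition. For weak maxiconsistent inference, it is NP-complete to decide whether the full table of a consequence relation on a finite language comes from a partial entrenchment. No first-order sentence characterizes these relations, even together with an arbitrary set of Horn rules. With countably infinitely many variables, entailment from a finite set of conditionals rises from coNP-complete to PSPACE-complete, and to EXPTIME-complete if Transitivity is weakened to Right Monotonicity. For the other scheme, maxiconsistent inference, it stays coNP-complete. This classifies entailment under every combination of Georgatos's Horn properties that includes Right Monotonicity and Right Conjunction.
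\end{abstract}

\section{Introduction}

A representation theorem lets us replace a mechanism for drawing defeasible conclusions by a list of postulates on the conclusions drawn. Georgatos \cite{G00} proved a series of such theorems for \emph{entrenchment relations}, which generalize the expectation orderings of G\"ardenfors and Makinson \cite{GM94}. He used two mechanisms. \emph{Maxiconsistent} inference selects maximal theories coherent with a premise and then adds the premise. \emph{Weak maxiconsistent} inference conditionalizes on the premise before it maximizes. Both allow multiple extensions and keep what the extensions have in common.

A central class is that of \emph{partial entrenchments}, the transitive entrenchment relations that respect conjunction \cite{G99}. They go back to Lindstr\"om and Rabinowicz \cite{LR91}. Their maxiconsistent inference relations are exactly the preferential relations of Kraus, Lehmann and Magidor \cite{KLM90}. For weak maxiconsistent inference, Georgatos obtained the same result under a further hypothesis, Weak Left Disjunction.

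Some hypothesis is needed. Suppose that exactly one of $x,d,e$ is true, and take the least partial entrenchment with
\[
\neg x\preceq\neg d,\qquad \neg d\land\neg e\preceq\neg x .
\]
Ruling out $x$ thus commits us to ruling out $d$, and ruling out both $d$ and $e$ commits us to ruling out $x$. From $x\lor d$ we infer $\neg d$, and from $e$ we infer $\neg d$ as well. But $x\lor d\lor e$ has a weak extension that rules out only $e$. So the rule Or fails.

One might expect that a weaker list of postulates, perhaps with an infinite scheme such as Loop, would restore the representation. We show that it does not, and we measure the difficulty.
\begin{itemize}
\item \emph{Representation.} On finite languages, recognizing the weak maxiconsistent inference relations of partial entrenchments from their full tables is NP-complete. Without any complexity assumption, finitely many first-order postulates and any number of Horn rules fail to characterize them.
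\item \emph{Entailment.} With countably infinitely many variables, entailment between conditionals under this semantics is PSPACE-complete. It is EXPTIME-complete if Transitivity is weakened to Right Monotonicity. Under maxiconsistent inference both problems are coNP-complete.
\item \emph{Multiple extensions.} Under the weak scheme, a consistent knowledge base of size polynomial in $n$ can force every nontrivial partial entrenchment that satisfies it to have at least $2^{n-1}$ extensions.
\end{itemize}

Entailment is coNP-complete for preferential relations \cite{LM92}, and also for cumulative relations \cite{CER24}. The PSPACE and EXPTIME lower bounds of Friedman and Halpern \cite{FH94} concern languages with nested conditionals. Ours use only positive, unnested conditionals in logarithmically many variables. The absence of finite characterizations is known for other mechanisms, notably distance-based revision \cite{S04,B06}, and Tur\'an and Yaggie \cite{TY14} brought finite model theory to such questions. We use circuit lower bounds, in a way that also excludes infinite sets of Horn rules.

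Our proofs rest on the observation that weak maxiconsistent inference discards the \emph{non-generators} of a closure space, in the sense familiar from the Frattini subgroup. In database terms, it keeps the \emph{prime attributes}. Lucchesi and Osborn \cite{LO78} proved that it is NP-complete to decide whether an attribute is prime, given a list of dependencies. Our recognition problem is the inverse one: the prime attributes of every subset are listed, and the dependencies are sought.

Section~\ref{s:ent} sorts the entrenchment relations we consider into four classes. Section~\ref{s:inf} describes inference in terms of generating sets. Sections~\ref{s:rep} and~\ref{s:entail} treat representation and entailment, and Section~\ref{s:con} collects the results.

\section{Entrenchment Relations}\label{s:ent}

The underlying logic $\vdash$ is classical propositional logic, and a \emph{theory} is a set $U=\Cn(U)$ of sentences. Given a relation $\preceq$ on sentences, it is convenient to work with its contrapositive:
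\[
\alpha\To\beta\quad\text{iff}\quad\neg\beta\preceq\neg\alpha .
\]
In this notation, $\preceq$ is an \emph{entrenchment relation} if $\To$ is reflexive and respects logical equivalence, and $\alpha\To\beta\vdash\gamma$ implies $\alpha\To\gamma$. Table~\ref{t:prop} lists the further Horn properties studied in \cite{G00}. The words ``left'' and ``right'' in their names refer to $\preceq$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
Property & Premises & Conclusion\\\hline
Right Monotonicity & $\alpha\vdash\beta$, $\beta\To\gamma$ & $\alpha\To\gamma$\\
Right Conjunction & $\alpha\To\gamma$, $\beta\To\gamma$ & $\alpha\lor\beta\To\gamma$\\
Transitivity & $\alpha\To\beta$, $\beta\To\gamma$ & $\alpha\To\gamma$\\\hline
Left Disjunction & $\alpha\To\beta$, $\alpha\To\gamma$ & $\alpha\To\beta\land\gamma$\\
Bounded Cut & $\alpha\To\beta$, $\alpha\land\beta\To\gamma$ & $\alpha\To\gamma$\\
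Bounded Right Monotonicity & $\alpha\To\beta$, $\alpha\To\gamma$ & $\alpha\land\beta\To\gamma$\\
Equivalence & $\alpha\To\beta$, $\beta\To\alpha$, $\alpha\To\gamma$ & $\beta\To\gamma$\\
Acyclicity & $\alpha_0\To\cdots\To\alpha_n\To\alpha_0$ & $\alpha_0\To\alpha_n$
\end{tabular}
\caption{Horn properties. Each of the last five also has a \emph{Weak} form, obtained by replacing every $\varphi\To\psi$ with $\varphi\To\varphi\land\psi$.}\label{t:prop}
\end{table}

\begin{definition}
$\MC$ is the class of entrenchment relations with Right Monotonicity and Right Conjunction. Its transitive members form the class $\TC$ of \emph{partial entrenchments}. Adding Weak Left Disjunction or Left Disjunction to $\TC$ gives $\wdTC$ or $\dTC$, respectively.
\end{definition}

\begin{lemma}\label{l:four}
Adding any properties from Table~\ref{t:prop}, weak forms included, to $\MC$ gives one of $\MC\supseteq\TC\supseteq\wdTC\supseteq\dTC$. More precisely, in $\MC$:
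\begin{enumerate}
\item Bounded Right Monotonicity holds.
\item Transitivity, Equivalence, Acyclicity, Weak Acyclicity and Weak Bounded Cut are equivalent.
\item Weak Left Disjunction, Weak Bounded Right Monotonicity and Weak Equivalence are equivalent, and imply Transitivity.
\item Left Disjunction and Bounded Cut are equivalent, and imply Weak Left Disjunction.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate. In $\MC$, $\alpha\To\beta$ implies $\alpha\lor\delta\To\beta\lor\delta$. Hence $\alpha\To\beta\To\gamma$ implies $\alpha\lor\beta\lor\gamma\To\beta\lor\gamma\To\gamma$, and Transitivity follows from its special case
\[
\text{if }\gamma\vdash\beta\vdash\alpha\text{ and }\alpha\To\beta\To\gamma\text{, then }\alpha\To\gamma.\tag{$*$}
\]
Each property in Part 2 follows from Transitivity and has $(*)$ as an instance. This proves Part 2. Weak Equivalence also has $(*)$ as an instance.

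Weak Left Disjunction gives Weak Bounded Right Monotonicity by Right Monotonicity. Assume Weak Bounded Right Monotonicity and the premises of $(*)$, and put $\delta=\gamma\lor(\alpha\land\neg\beta)$. From $\beta\To\gamma$ we get $\alpha\To\delta$. Together with $\alpha\To\beta$, this yields $\delta\To\delta\land\beta$, that is, $\delta\To\gamma$. Since $\alpha$ is equivalent to $\beta\lor\delta$, we obtain $\alpha\To\gamma$. So Transitivity holds. The premises of Weak Equivalence now give $\beta\To\alpha\land\beta\To\alpha\land\beta\land\gamma$, and hence its conclusion. Finally, under Weak Equivalence the premises of Weak Left Disjunction give $\alpha\To\alpha\land\beta\To\alpha\land\beta\land\gamma$, and Transitivity applies. This proves Part 3.

Left Disjunction implies its weak form, and hence Transitivity. It also turns $\alpha\To\beta$ into $\alpha\To\alpha\land\beta$, so Bounded Cut follows. Conversely, let $\alpha\To\beta$ and $\alpha\To\gamma$. Then $\alpha\land\beta\To\gamma$, and two applications of Bounded Cut to $\alpha\land\beta\land\gamma\To\beta\land\gamma$ give $\alpha\To\beta\land\gamma$.
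\end{proof}

\section{Inference and Generating Sets}\label{s:inf}

\begin{definition}[\cite{G00}]
Let $\Coh(\alpha)=\{\delta\mid\delta\not\preceq\neg\alpha\}$. An \emph{extension} of $\alpha$ is a theory $\Cn(U,\alpha)$, where $U$ is maximal among the theories included in $\Coh(\alpha)$. A \emph{weak extension} of $\alpha$ is a theory $U$ that is maximal subject to $\{\alpha\to\delta\mid\delta\in U\}\sbs\Coh(\alpha)$.\footnote{That is, we read the ``maximal weak base'' of \cite{G00} as the set of maximal members of the weak base.} We write $\alpha\sev\beta$ if $\beta$ lies in every extension of $\alpha$, and $\alpha\wev\beta$ if it lies in every weak extension. These are the \emph{maxiconsistent} and \emph{weak maxiconsistent} inference relations of $\preceq$.
\end{definition}

\begin{lemma}\label{l:test}
For every entrenchment relation, $\alpha\sev\beta$ holds iff, for all $\gamma$,
\[
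\alpha\To\gamma\lor(\alpha\land\neg\beta)\quad\text{implies}\quad\alpha\To\gamma .
\]
Likewise, $\alpha\wev\beta$ holds iff this implication holds for all $\gamma$ with $\gamma\vdash\alpha$.
\end{lemma}

\begin{proof}
Let $S$ be a set of sentences that includes $\Cn(\delta)$ for each $\delta\in S$. We claim that $\varphi$ lies in all maximal theories included in $S$ iff $\delta\in S$ always implies $\delta\land\varphi\in S$. For one direction, extend $\Cn(\delta)$ to a maximal theory by Zorn's lemma. For the other, note that if a theory $U$ is included in $S$, then so is $\Cn(U,\varphi)$.

For $\sev$, take $S=\Coh(\alpha)$, $\varphi=\alpha\to\beta$ and $\gamma=\neg\delta$. For $\wev$, take $S=\{\delta\mid\alpha\to\delta\in\Coh(\alpha)\}$, $\varphi=\beta$ and $\gamma=\alpha\land\neg\delta$.
\end{proof}

\begin{definition}
An \emph{operator} on a finite set $W$ is a monotone map $c:2^W\to2^W$ with $X\sbs c(X)$. It is a \emph{closure operator} if it is idempotent. A set $X$ \emph{generates} $A$ if $A\sbs c(X)$. A set $D\sbs A$ is \emph{superfluous} in $A$ if, whenever $X\sbs A$ and $X\cup D$ generates $A$, so does $X$. A \emph{key} of $A$ is a minimal subset of $A$ that generates $A$. The \emph{prime map} $\pi_c$ sends $A$ to the union of its keys.
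\end{definition}

Every generating subset of $A$ includes a key. It follows that $D$ is superfluous in $A$ iff $D\cap\pi_c(A)=\emptyset$.

Let $\theta_w$, for $w\in W$, be pairwise incompatible sentences whose disjunction is a tautology. Put $\theta_X=\bigvee_{w\in X}\theta_w$.

\begin{lemma}\label{l:transfer}\leavevmode
\begin{enumerate}
\item A relation in $\MC$ induces an operator $c(X)=\{w\mid\theta_w\To\theta_X\}$, under which $X$ generates $A$ iff $\theta_A\To\theta_X$. A relation in $\TC$ induces a closure operator. If $D\sbs A$ and $\theta_A\wev\neg\theta_D$, then $D$ is superfluous in $A$.
\item Suppose that each $\theta_w$ is satisfiable. Choose a valuation satisfying it, and let $[\alpha]$ be the set of $w$ whose valuation satisfies $\alpha$. For any operator $c$, putting $\alpha\To\beta$ iff $[\alpha]\sbs c([\beta])$ defines a relation in $\MC$. It is in $\TC$ if $c$ is a closure operator. For this relation, $\alpha\wev\beta$ iff $[\alpha\land\neg\beta]$ is superfluous in $[\alpha]$.
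\end{enumerate}
\end{lemma}

\begin{proof}
By Right Monotonicity and Right Conjunction, $\theta_A\To\theta_X$ holds iff $\theta_w\To\theta_X$ for all $w\in A$. Conversely, the relation in Part 2 plainly has these two properties. In both directions Transitivity corresponds to idempotence. The claims about $\wev$ follow from Lemma~\ref{l:test}; in Part 2 we use that every $X\sbs[\alpha]$ equals $[\alpha\land\theta_X]$.
\end{proof}

When $W$ is the set of valuations of finitely many variables, $\theta_w$ will be the conjunction of literals describing $w$, unless we say otherwise.

\section{Consequence Relations and the Limits of Representation}\label{s:rep}

A relation is \emph{preferential} if it satisfies Reflexivity, Left Logical Equivalence, Right Weakening, And, Or and Cautious Monotonicity \cite{KLM90}. The result we start from is the following.

\begin{theorem}[Georgatos \cite{G99,G00}]\label{t:geo}
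The maxiconsistent inference relation of every member of $\TC$ is preferential. On $\wdTC$ the two inference schemes coincide, and they yield all preferential relations.
\end{theorem}

For the rest of this section the language has finitely many variables, and $W$ is its set of valuations. A consequence relation $\ev$ is given by its \emph{table}, which has one bit for each pair of subsets of $W$. Call it \emph{representable} if it equals $\wev$ for some partial entrenchment. The two constructions of Lemma~\ref{l:transfer} are now mutually inverse. So $\ev$ is representable iff there is a closure operator $c$ on $W$ such that
\[
\alpha\ev\beta\quad\text{iff}\quad\pi_c([\alpha])\sbs[\beta].
\]

We need one prime map that forces a choice and another that forbids a combination of choices. We specify closure operators by implications $B\to y$: the closed sets are those that contain $y$ whenever they include $B$.

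\begin{lemma}\label{l:choice}
Let $H$, $E$ and $\{d\}$ be disjoint nonempty subsets of a finite set $L$, with union $B$. Let $\lambda_0$ be the closure operator on $L$ given by $H\to d$. For $x\in H$, let $\lambda_x$ be given by $H\to d$ and $B\setminus\{x\}\to x$. Put
\[
p(A)=\begin{cases}A\setminus\{d\}&\text{if }H\cup\{d\}\sbs A\text{ and }B\not\sbs A,\\ A&\text{otherwise.}\end{cases}
\]
Then every $\lambda_x$ has prime map $p$, and $\pi_{\lambda_0}(A)\sbs p(A)$ for all $A$. Moreover, every closure operator $c$ with prime map $p$ has $x\in c(B\setminus\{x\})$ for some $x\in H$.
\end{lemma}

\begin{proof}
Under $\lambda_x$, only $d$ and $x$ can be generated by other points, and neither is generated when both are absent. If $B\sbs A$, the keys of $A$ are $A\setminus\{d\}$ and $A\setminus\{x\}$. Otherwise its only key is $p(A)$. Under $\lambda_0$, the only key of $A$ is $A\setminus\{d\}$ if $H\sbs A$, and $A$ otherwise.

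Let $\pi_c=p$. Since $p(H\cup\{d\})=H$, the set $H$ generates $d$. Since $p(B)=B$, some key of $B$ contains $d$. By minimality this key omits some $x\in H$, so $B\setminus\{x\}$ generates $x$.
\end{proof}

\begin{lemma}\label{l:conflict}
On $Q=\{s,t,x,y\}$, writing sets as words, consider the closure operators
\begin{align*}
\kappa_1&:\quad sy\to t,\quad sy\to x,\quad st\to x,\quad sx\to t,\quad tx\to s,\\
\kappa_2&:\quad sy\to t,\quad sy\to x,\quad stx\to y.
\end{align*}
Both have the prime map $q$ given by $q(sty)=q(sxy)=sy$ and $q(A)=A$ otherwise. No closure operator $c$ with prime map $q$ has both $x\in c(st)$ and $y\in c(stx)$.
\end{lemma}

\begin{proof}
Under either operator, $txy$ and each set of size at most two is its own only key, while the only key of $sty$ or $sxy$ is $sy$. Under $\kappa_1$, the keys of $stx$ are its three pairs, and the keys of $Q$ are $sy$ and $txy$. Under $\kappa_2$, $stx$ is its own key, and the keys of $Q$ are $sy$ and $stx$.

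If $x\in c(st)$ and $y\in c(stx)$, then $st$ includes a key of $sty$. That key lies within $q(sty)=sy$, so $s$ generates $sty$. Since all keys of $sty$ lie within $sy$, none can now contain $y$ unless $y$ alone is a key. In that case $y$ generates $s$, and $st$ generates $Q$. As $s$ generates $st$, it follows that $y$ generates $ty$. But $t\in q(ty)$, so $t$ alone is a key of $ty$. Then $t$ is also a key of $sty$, contrary to $q(sty)=sy$. Thus no key of $sty$ contains $y$, which is again a contradiction.
\end{proof}

\begin{theorem}\label{t:np}
It is NP-complete to decide whether a table is representable. The problem is NP-hard even for tables that are intersections of representable ones.
\end{theorem}

\begin{proof}
For membership in NP, guess the table of $c$.

\emph{The source problem.} Consider CNF formulas whose variables are divided into three classes, each clause being nonempty and having at most one literal from each class. Their satisfiability is NP-hard: in a 3-CNF formula, use the $j$th copy $z^j$ of a variable $z$ in the $j$th position of a clause, and add $z^1\to z^2$, $z^2\to z^3$ and $z^3\to z^1$.

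The \emph{colour} of a literal is its class together with its sign, so there are six colours. Variables and clauses are called \emph{items}. The \emph{list} of an item consists of the colours of its literals, a variable having two literals. A variable $u$ and a clause $v$ form a \emph{pair of colour $i$} if $u$ occurs in $v$ as a literal of colour $i$. In a \emph{selection}, some items select one colour from their lists, subject to the condition that the two members of a pair of colour $i$ never both select $i$. The formula is satisfiable iff there is a total selection: a variable selects its false literal, and a clause selects a true one.

\emph{The table.} Let $L$ consist of a point $d$, a copy $Q_i=\{s_i,t_i,x_i,y_i\}$ of $Q$ for each colour $i$, and some padding points. To an item with list $\Lambda$, attach the instance of Lemma~\ref{l:choice} given by
\begin{align*}
H&=\{x_i\mid i\in\Lambda\},& E&=\{s_i,t_i\mid i\in\Lambda\}&&\text{for a variable},\\
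H&=\{y_i\mid i\in\Lambda\},& E&=\{s_i,t_i,x_i\mid i\in\Lambda\}&&\text{for a clause}.
\end{align*}
Take disjoint sets $P_1,P_2$ of size $2k$, where $k\ge1$ is logarithmic in the size of the formula. Name the variables by distinct $k$-subsets of $P_1$, and the clauses by distinct $k$-subsets of $P_2$. Put $P=P_1\cup P_2$. For $a\sbs P$, write $a_j=a\cap P_j$ and define $p_a:2^L\to2^L$ as follows.
\begin{enumerate}
\item[(i)] If $|a_1|,|a_2|<k$, then $p_a(A)=A$.
\item[(ii)] If one of $a_1,a_2$ names an item and the other has size less than $k$, then $p_a$ is the map $p$ of that item.
\item[(iii)] If $a_1,a_2$ name a pair of colour $i$, then $p_a(A)=q(A\cap Q_i)$.
\item[(iv)] Otherwise $p_a(A)=\emptyset$.
\end{enumerate}
Let $W$ be the disjoint union of $L$, $P$ and a copy $\{z'\mid z\in P\}$ of $P$. The padding makes $|W|=O(k)$ a power of two. For $A\sbs W$ and $a=A\cap P$, put
\[
f(A)=a\cup\{z'\in A\mid z\in P\setminus a\}\cup p_a(A\cap L).
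\]
Define $\alpha\ev\beta$ iff $f([\alpha])\sbs[\beta]$. This table has $4^{|W|}$ entries and is computed in polynomial time. It is representable iff $f$ is the prime map of a closure operator.

\emph{From selections to operators.} Given a selection, define closure operators $c_a$ on $L$, following the four cases.
\begin{enumerate}
\item[(i)] Take the identity.
\item[(ii)] Take $\lambda_{x_i}$ or $\lambda_{y_i}$, as appropriate, if the item selects $i$. Take $\lambda_0$ if it selects nothing.
\item[(iii)] Take $c_a(X)=(L\setminus Q_i)\cup\kappa_j(X\cap Q_i)$, where $j=1$ if the variable selects $i$, and $j=2$ otherwise.
\item[(iv)] Take $c_a(X)=L$.
\end{enumerate}
We claim that $a\sbs b$ implies $c_a(X)\sbs c_b(X)$. A proper superset of a set of type (iii) or (iv) has type (iv). So the only case to check is that $a$ has type (ii) and $b$ names a pair of some colour $i$ containing the item of $a$. Implications with heads outside $Q_i$ hold trivially in $c_b$. If the item is a variable selecting $i$, its remaining implication follows from $s_it_i\to x_i$ in $\kappa_1$. If it is a clause selecting $i$, then the variable does not select $i$, and we use $s_it_ix_i\to y_i$ in $\kappa_2$. This proves the claim.

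Consequently
\[
c(X)=X\cup\{z'\mid z\in X\cap P\}\cup c_{X\cap P}(X\cap L)
\]
is a closure operator. With $a=A\cap P$, a key of $A$ consists of $a$, the points $z'\in A$ with $z\notin a$, and a $c_a$-key of $A\cap L$. Hence $\pi_c(A)\sbs f(A)$, with equality unless $a$ has type (ii) and its item selects nothing.

A total selection therefore gives $\pi_c=f$. Whether or not one exists, a single item may always select. So $f$ is a pointwise union of prime maps, and $\ev$ is an intersection of representable relations.

\emph{From operators to selections.} Let $c$ be any closure operator with $\pi_c=f$. No $z\in P$ is generated by $W\setminus\{z\}$. Otherwise every key of $W\setminus\{z\}$ would be a key of $W$, whereas $z'$ belongs to $f(W\setminus\{z\})$ and not to $f(W)$.

Put $c_a(X)=L\cap c(a\cup X)$. These are closure operators on $L$, and they increase with $a$. For $A\sbs L$, every key of $a\cup A$ includes $a$, so $c_a$ has prime map $p_a$. Apply Lemma~\ref{l:choice} with $a$ equal to the name of an item, and let the item select the colour of the point of $H$ obtained.

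Suppose that both members of a pair of colour $i$ select $i$, and let $b$ be the union of their names. For $w\in L\setminus Q_i$ we have $p_b(\{w\})=\emptyset$, so $w\in c_b(\emptyset)$. Hence $x_i\in c_b(s_it_i)$ and $y_i\in c_b(s_it_ix_i)$. But the closure operator $X\mapsto Q_i\cap c_b(X)$ on $Q_i$ has prime map $q$, contrary to Lemma~\ref{l:conflict}. We have therefore found a total selection.
\end{proof}

A \emph{Horn rule} has finitely many premises of the form $\alpha\ev\beta$, possibly classical side conditions, and one conclusion of the same form. A \emph{first-order postulate} is a sentence about the Boolean algebra of propositions expanded by the relation $\ev$. It may contain negation and any alternation of quantifiers.

\begin{corollary}\label{c:fo}
No finite set of first-order postulates, together with any set of Horn rules, characterizes the representable relations on all finite languages.
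\end{corollary}

\begin{proof}
Horn rules are preserved under intersections, so the rules of such a characterization would hold in every table constructed above. A single first-order sentence $\Phi$ would then decide which of these tables are representable.

Given bits $b_1,\dots,b_N$, take variables $z_0,\dots,z_N$, placed in two classes alternately. Take the clauses $\neg z_0$ and $\neg z_N$, and for each $j$ two clauses expressing $z_j=z_{j-1}\oplus b_j$. This formula is satisfiable iff $\sum_j b_j$ is even.

Name the clauses by their positions. Each $p_a$ depends on at most one clause, so each entry of the table depends on at most one bit. The algebra has polynomially many elements. Expanding the quantifiers of $\Phi$ thus gives circuits of constant depth and polynomial size for parity. Such circuits do not exist \cite{FSS84}.
\end{proof}

The translations from consequence relations to entrenchments in \cite{G00} can be computed from tables in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no such translation produces a representing partial entrenchment for every representable relation, since checking its output would decide representability.

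\section{Entailment between Conditionals}\label{s:entail}

From now on the language has countably infinitely many variables.

\begin{definition}
Fix a class of entrenchment relations and one of the two inference schemes. A finite set $K=\{\alpha_i\ev\beta_i\mid 1\le i\le m\}$ \emph{entails} $\alpha\ev\beta$ if every inference relation that arises from the class and includes $K$ also contains $\alpha\ev\beta$.
\end{definition}

Entailment is coNP-hard for each of our four classes and either scheme. Indeed, all four contain the relation for which $\To$ is $\vdash$. By Lemma~\ref{l:test}, the empty set therefore entails $\alpha\ev\beta$ iff $\alpha\vdash\beta$.

For a relation in $\dTC$, the set $T=\{\gamma\mid\top\To\gamma\}$ is a theory, and $\alpha\To\beta$ iff $T,\alpha\vdash\beta$. One direction follows by disjoining $\neg\alpha$ on both sides, and the other by Right Monotonicity and Left Disjunction. Every theory occurs in this way, and by Lemma~\ref{l:test} both inference relations equal $\To$. So entailment over $\dTC$ is classical consequence between material implications, which is in coNP.

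By Theorem~\ref{t:geo}, entailment is preferential entailment over $\wdTC$ for both schemes, and over $\TC$ for maxiconsistent inference. This is in coNP as well \cite{LM92}. Three cases remain.

\subsection{Maxiconsistent Inference}

\begin{theorem}\label{t:strong}
For maxiconsistent inference, entailment over $\MC$ is coNP-complete.
\end{theorem}

\begin{proof}
We adapt the witnesses of Lehmann and Magidor \cite{LM92}. Let $W$ be the set of valuations of the variables in the input. Put $A_i=[\alpha_i]$, $D_i=[\alpha_i\land\neg\beta_i]$, $A=[\alpha]$ and $D=[\alpha\land\neg\beta]$. A \emph{witness} consists of $w\in A$, $d\in D$ and distinct $w_1,\dots,w_r\notin A$, with $r\le m$, such that for every $i$:
\begin{itemize}
\item if $A_i$ contains some $w_k$, the first of them is not in $D_i$;
\item if $A_i$ contains $w$ and no $w_k$, then $w,d\notin D_i$.
\end{itemize}
It suffices to show that entailment fails iff there is a witness.

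Given a witness, put $N(w_k)=\{w_1,\dots,w_k\}$ and $N(w)=\{w_1,\dots,w_r,w,d\}$. Let $c(X)$ consist of all points except those $u$ in the list $w_1,\dots,w_r,w$ for which $X\cap N(u)=\emptyset$. This is an operator. If $A_i$ misses the list, every set generates it. Otherwise $X$ generates $A_i$ iff it meets $N(u)$, where $u$ is the first member of the list in $A_i$, and $D_i$ misses $N(u)$. On the other hand, $D$ generates $A$ and $\emptyset$ does not. By Lemma~\ref{l:test}, the relation of Lemma~\ref{l:transfer}(2) satisfies $K$ and not $\alpha\sev\beta$.

Conversely, take a relation that satisfies $K$ and a sentence $\gamma$ that refutes $\alpha\sev\beta$ as in Lemma~\ref{l:test}. Put $c(X)=\{u\mid\theta_u\To\gamma\lor\theta_X\}$. Then $D$ generates $A$ and $\emptyset$ does not. Moreover, if any set $X$ fails to generate $A_i$, so does $X\cup D_i$. Let $Y$ be a maximal set not generating $A$, and choose $w\in A\setminus c(Y)$ and $d\in D\setminus Y$.

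Let $J$ be the set of those $i$ for which some set generates $A$ but not $A_i$. Having chosen $w_1,\dots,w_{k-1}$, let $J_k$ consist of the $i\in J$ for which $A_i$ contains none of them. Stop if $J_k$ is empty. Otherwise let $Z$ be maximal among the sets that generate $A$ but not $\bigcup_{i\in J_k}A_i$, and choose $w_k$ in this union outside $c(Z)$. Then $w_k\notin A\cup Z$, and the process stops within $m$ steps.

If $w_k$ is the first chosen point in $A_i$, then $i\in J_k$. The maximality of $Z$ gives $D_i\sbs Z$, so $w_k\notin D_i$. If $A_i$ contains $w$ and no $w_k$, then $i\notin J$. The set $Y\cup D_i$ does not generate $A_i$, so it does not generate $A$. Hence $D_i\sbs Y$, and $w,d\notin D_i$.
\end{proof}

\subsection{Weak Maxiconsistent Inference: Lower Bounds}

For disjoint subsets $R,D$ of a finite set $W$, the \emph{constraint} $R\rhd D$ says that $D$ is superfluous in $R\cup D$. It implies that $R$ generates $D$. To verify it, it is enough to consider sets $X\sbs R$.

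Choose satisfiable sentences $\theta_w$ in $\lceil\log_2|W|\rceil$ variables, and translate $R\rhd D$ as $\theta_{R\cup D}\ev\neg\theta_D$. By Lemmas~\ref{l:test} and~\ref{l:transfer}, the translation of a set of constraints entails $\theta_A\ev\bot$ over $\MC$ iff $A\sbs c(\emptyset)$ for every operator satisfying them. The same holds for $\TC$ and closure operators.

\begin{lemma}\label{l:pspace}
For weak maxiconsistent inference, it is PSPACE-hard to decide whether $K$ entails $\top\ev\bot$ over $\TC$.
\end{lemma}

\begin{proof}
A \emph{rule system} consists of a finite set $V$, rules $B\to y$ with $B\sbs V$ and $y\in V$, an initial set $I\sbs V$, and a two-element set $F\sbs V$. We require that every body $B$ has at least two elements, that $F\to y$ is a rule for every $y$, and that $F$ is disjoint from $I$ and from every other body.

Let $\Gamma(S)$ be the set of heads of the rules whose bodies are included in $S$. Call $S$ \emph{winning} if $\Gamma^n(S)=V$ for some $n$. Supersets of winning sets are winning, and $S$ is winning iff $\Gamma(S)$ is. The set $F$ is winning, and no singleton is. If $F'\subsetneq F$, then $\Gamma(I\cup F')=\Gamma(I)$.

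It is PSPACE-hard to decide whether $I$ is winning. Code the configurations of a deterministic machine with a polynomially bounded tape as sets of position--symbol pairs, attaching the state to the scanned symbol. Rules compute the next symbol at a position from the symbols at that position and its neighbours. Bodies containing an accepting state also yield both points of $F$. The initial configuration is then winning iff the machine accepts.

Let $W$ consist of two copies $V_0,V_1$ of $V$ and two sets $E_\ell=\{e_{r,\ell}\mid r\text{ a rule}\}$, for $\ell=0,1$. Write $S_\ell$ for the copy of $S$ in $V_\ell$. Impose the constraints
\begin{align}
B_\ell\cup\{e_{r,\ell}\}&\rhd\{y_{1-\ell}\}\qquad\text{for each rule }r=(B\to y),\label{k1}\\
V_\ell&\rhd E_\ell,\label{k2}\\
F_0&\rhd I_0.\label{k3}
\end{align}

Let a closure operator satisfy them. Then $V_\ell$ generates $E_\ell$, hence $V_{1-\ell}$, and hence $W$. Also, $S_\ell\cup E_\ell$ generates $\Gamma(S)_{1-\ell}$. So \eqref{k2} gives
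\begin{equation}\label{back}
\text{if }\Gamma(S)_{1-\ell}\text{ generates }W\text{, then so does }S_\ell.
\end{equation}
Thus both copies of every winning set generate $W$. If $I_0$ generates $W$, then by \eqref{k3} the empty set generates $F_0$, and hence $W$. In particular, this happens when $I$ is winning.

Now suppose that $I$ is not winning. Let $c'$ be closure under the implications $B_\ell\cup\{e_{r,\ell}\}\to y_{1-\ell}$. Put $c(X)=W$ if $c'(X)$ includes a copy of a winning set, and $c(X)=c'(X)$ otherwise. This is a closure operator with $c(\emptyset)=\emptyset$. In each constraint $R\rhd D$, the set $R$ generates $D$. It remains to consider $X\subsetneq R$ such that $X\cup D$ generates $R$.

In \eqref{k1}, the set $X\cup\{y_{1-\ell}\}$ is $c'$-closed, so it must include a copy of a winning set. No singleton is winning, so this copy lies in $X$, and $c(X)=W$.

In \eqref{k2}, write $X=S_\ell$. Then $c'(X\cup E_\ell)=S_\ell\cup E_\ell\cup\Gamma(S)_{1-\ell}$. So $S$ or $\Gamma(S)$ must be winning, and again $c(X)=W$.

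In \eqref{k3}, the set $X\cup I_0$ is $c$-closed, so the case does not arise.
\end{proof}

For the premise $\top$, extensions and weak extensions are the same. The construction gives an unconditional lower bound on their number.

\begin{corollary}\label{c:ext}
For each $n\ge2$ there is a set $K_n$ of conditionals, of size polynomial in $n$ and in $O(\log n)$ variables, with the following property. Some partial entrenchment satisfies $K_n$ under $\wev$ without satisfying $\top\wev\bot$, and in every such partial entrenchment $\top$ has at least $2^{n-1}$ extensions.
\end{corollary}

\begin{proof}
Take $V=(\{0,\dots,n-1\}\times\{0,1\})\cup F$, code numbers by their bits, and let $I$ code $0$. Use the rules
\[
\{(j,1)\mid j<k\}\cup\{(k,b)\}\to(k,1-b),\qquad \{(j,0),(k,b)\}\to(k,b)\quad(j<k).
\]
For $k=0$, use two versions of the first rule, with $(1,0)$ or $(1,1)$ added to the body. Let each body $\{(k,0),(k,1)\}$ yield both points of $F$. On codes, $\Gamma$ adds one modulo $2^n$. So $I$ is not winning, but the union of two distinct codes is. Let $K_n$ be the translation of \eqref{k1}--\eqref{k3}. The preceding proof supplies a partial entrenchment as required.

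Take any such partial entrenchment and its induced closure operator. The set $I_0$ does not generate $W$. By \eqref{back}, neither does $S_0$ when $S$ codes an even number. So each of these $2^{n-1}$ sentences $\neg\theta_{S_0}$ belongs to $\Coh(\top)$, and hence to an extension. The union of two of the sets $S_0$ does generate $W$, so no extension contains two of the sentences.
\end{proof}

By contrast, suppose that $K$ is included in a preferential relation without $\top\ev\bot$. Its material implications then lie in a complete consistent theory $T$. The member of $\dTC$ determined by $T$ satisfies $K$ and gives $\top$ the single extension $T$.

Without Transitivity, constraints can also simulate universal branching.

\begin{lemma}\label{l:exp}
For weak maxiconsistent inference, it is EXPTIME-hard to decide whether $K$ entails $\alpha\ev\bot$ over $\MC$.
\end{lemma}

\begin{proof}
A \emph{program} has finite sets of \emph{cells}, \emph{nodes} and \emph{goals}. Let $M$ be the set of cells. Each node $v$ has an update $\tau_v(S)=(S\cap M_v)\cup J_v$, where $M_v,J_v\sbs M$ are disjoint. The goals are divided into disjoint sets $G_v$, one for each node. Each goal $g$ has a set $T_g$ of cells and a set $N_g$ of nodes that \emph{serve} it. Inductively, $g$ \emph{holds at} $S\sbs M$ if $T_g$ meets $S$, or if for some $u\in N_g$ every goal in $G_u$ holds at $\tau_u(S)$. This condition is monotone in $S$.

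We make two requirements.
\begin{itemize}
\item The graph with an edge from $v$ to every node serving a goal of $v$ has no cycle of length one or two.
\item There is a root $\rho$ that serves no goal, with $M_\rho=\emptyset$ and $G_\rho=\{g_1,g_2\}$. No node serves both of these goals. Either both hold at $J_\rho$, and the program \emph{accepts}, or neither does.
\end{itemize}

Acceptance is EXPTIME-hard, by reduction from alternating polynomial space \cite{CKS81}. Assume that the initial state is existential and that accepting states are universal states with no transitions. The cells are position--symbol pairs. There is a node for every transition, head position from which the move stays on the tape, symbol $b$, and time modulo three. Its update performs the writing of the transition. One of its goals has $N_g=\emptyset$ and $T_g=\{(i,b)\}$, where $i$ is the new head position. This goal checks that $b$ is the next symbol scanned.

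Its other goals have $T_g=\emptyset$. They are served by the nodes at position $i$ and the next time whose transitions apply to the new state and $b$. An existential state gives one goal, served by all these nodes. A universal state gives one goal for each applicable transition, served by the nodes of that transition. Finally, take two disjoint copies of these nodes and goals, and add a root with $J_\rho$ the initial tape. Let $T_{g_j}=\emptyset$, and let $g_j$ be served by the nodes of copy $j$ for the possible first moves. Both requirements hold, and the program accepts iff the machine does.

Let $W$ consist of the cells, the goals and one further point $h$. Let $O_v$ be the set of goals served by $v$. Impose
\begin{align}
M_v\cup G_v\cup\{h\}&\rhd J_v\cup O_v&&(v\ne\rho),\label{e1}\\
G_\rho&\rhd J_\rho\cup\{h\},\label{e2}\\
\{h\}&\rhd M,\label{e3}\\
\{x\}&\rhd\{g\}&&(x\in T_g).\label{e4}
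\end{align}
We show that the program accepts iff $h\in c(\emptyset)$ for every operator satisfying these constraints.

Let $c$ satisfy them. We prove by induction that if $g$ holds at $S$, then $g\in c(S\cup\{h\})$. If $T_g$ meets $S$, use \eqref{e4}. Otherwise take the node $u\in N_g$ from the definition, and put $X=(S\cap M_u)\cup\{h\}$. The set $X\cup J_u\cup O_u$ includes $\tau_u(S)\cup\{h\}$. It generates $M$ by \eqref{e3}, and $G_u$ by the induction hypothesis. By \eqref{e1}, $X$ generates $O_u$, which contains $g$. This completes the induction. If the program accepts, then $J_\rho\cup\{h\}$ generates $G_\rho$, and \eqref{e2} gives $h\in c(\emptyset)$.

Suppose that the program does not accept. Call \eqref{e1} \emph{active at} $X$ if $h\in X$ and each goal in $G_v$ either belongs to $X$ or holds at $\tau_v(X\cap M)$. Call any other constraint $R\rhd D$ active at $X$ if $R\sbs X$. In all cases, activity of $R\rhd D$ is monotone in $X$ and depends only on $X\cap R$. Let $c(X)$ be the union of $X$ and the sets $R\cup D$ of the constraints active at $X$. This is an operator with $c(\emptyset)=\emptyset$.

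Fix a constraint $R\rhd D$ and a set $X\sbs R$ such that $Y=X\cup D$ generates $R$. It suffices to show that the constraint is active at $X$, or equivalently at $Y$. If it is not \eqref{e2}, then $G_\rho\not\sbs Y$, so $h\in c(Y)$ only if $h\in Y$. This settles \eqref{e3}, and gives $h\in X$ in \eqref{e1}. In \eqref{e4} we have $h\notin Y$, so only constraints of type \eqref{e4} are active at $Y$. These add no new cells, so $x\in X$.

There remains the constraint \eqref{e1} or \eqref{e2} of a node $v$. Here $Y\cap M=\tau_v(X\cap M)$. Suppose that the constraint is not active, and let $g\in G_v\setminus X$. Then $g\notin Y$, so $g$ is supplied by another constraint active at $Y$. This is either \eqref{e4} with $x\in T_g\cap Y$, or \eqref{e1} for some $u\in N_g$. In the second case $G_u\cap Y=\emptyset$, because the goals in $Y$ lie in $G_v\cup O_v$ and there are no short cycles. In both cases $g$ holds at $Y\cap M$.

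If $v\ne\rho$, this shows that the constraint is active after all. If $v=\rho$, no goal of $v$ holds at $Y\cap M=J_\rho$. So $G_\rho\sbs X$, and the constraint is again active.
\end{proof}

\subsection{Weak Maxiconsistent Inference: Upper Bounds}

Let $W$ be the set of valuations of the variables in the input and one new variable $z$. For $1\le i\le m$, put $A_i=[\alpha_i]$ and $D_i=[\alpha_i\land\neg\beta_i]$. Put also
\[
A_0=[\alpha],\qquad D_0=[\alpha\land\neg\beta],\qquad X_0=[\alpha\land z].
\]
Call an operator \emph{admissible} if $D_i$ is superfluous in $A_i$ for every $i\ge1$, and $X_0\cup D_0$ generates $A_0$.

\begin{lemma}\label{l:fresh}
For weak maxiconsistent inference, $K$ entails $\alpha\ev\beta$ over $\MC$ iff $X_0$ generates $A_0$ under every admissible operator. The same holds for $\TC$ and admissible closure operators.
\end{lemma}

\begin{proof}
If entailment holds, Lemma~\ref{l:transfer}(2) shows that $D_0$ is superfluous in $A_0$ under every admissible operator of the relevant kind. So $X_0$ generates $A_0$.

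Conversely, take a relation in the class that satisfies $K$, and let $\gamma\vdash\alpha$ with $\alpha\To\gamma\lor(\alpha\land\neg\beta)$. Apply Lemma~\ref{l:transfer}(1) with $\gamma$ substituted for $z$ in each $\theta_w$. The induced operator is admissible, and $\theta_{X_0}$ becomes equivalent to $\gamma$. Hence $\alpha\To\gamma$, and Lemma~\ref{l:test} applies.
\end{proof}

\begin{theorem}\label{t:weak}
For weak maxiconsistent inference, entailment is EXPTIME-complete over $\MC$ and PSPACE-complete over $\TC$. Both lower bounds hold for conclusions of the form $\alpha\ev\bot$ and inputs with logarithmically many variables.
\end{theorem}

\begin{proof}
The lower bounds are Lemmas~\ref{l:pspace} and~\ref{l:exp}. For $i\ge1$, put $\sigma_i(X)=(X\cap A_i)\cup D_i$. Then $D_i$ is superfluous in $A_i$ iff, for all $X\sbs W$, $X$ generates $A_i$ whenever $\sigma_i(X)$ does.

\emph{Least operators.} We define finite trees called \emph{derivations}. A derivation of $0$ from $X$ is a leaf, and exists when $X_0\cup D_0\sbs X$. A derivation of $i\ge1$ from $X$ has subtrees $T_1,\dots,T_r$, with $r\ge0$. Here $T_s$ is a derivation of some $j_s$ from $\sigma_i(X)\cup A_{j_1}\cup\dots\cup A_{j_{s-1}}$, and
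\[
A_i\sbs\sigma_i(X)\cup A_{j_1}\cup\dots\cup A_{j_r}.
\]
\emph{Flat} derivations are defined in the same way, except that each $T_s$ must be a flat derivation from $\sigma_i(X)$. Derivability of either kind is monotone in $X$.

The least admissible operator sends $X$ to its union with all $A_i$ such that $i$ has a flat derivation from $X$. The least admissible closure operator sends $X$ to the least $Z\supseteq X$ that includes $A_i$ whenever $i$ has a derivation from $Z$. Indeed, both are admissible by the definition of derivations, and an induction on derivations shows that they are least. By Lemma~\ref{l:fresh}, it suffices to evaluate them at $X_0$.

\emph{States.} A \emph{state} is a set obtained from $X_0$ by repeatedly taking unions with the sets $A_i$ or $D_i$ and intersections with the sets $A_i$. Each such operation overwrites membership on a fixed region and leaves the rest unchanged. All occurrences of an operation except its last may therefore be deleted. So every state is named by a sequence of $O(m)$ operations, and there are $2^{O(m\log m)}$ states. Inclusions can be tested on names in polynomial space.

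The pairs $(i,X)$ such that $X$ is a state and $i$ has a flat derivation from $X$ can now be computed by saturation in exponential time. This proves the bound for $\MC$.

\emph{Bounding the recursion.} Let $c$ be the least admissible closure operator. Given $E\sbs\{1,\dots,m\}^2$, we define when an index is \emph{available at $X$ on level $t$}, together with closure operators $c_t$.
\begin{itemize}
\item On every level, $0$ is available at $X$ iff $X_0\cup D_0\sbs X$. No other index is available on level $0$.
\item $c_t(X)$ is the least $Z\supseteq X$ that includes $A_i$ whenever $i$ is available at $Z$ on level $t$.
\item An index $i\ge1$ is available at $X$ on level $t+1$ if there is a sequence $i=i_0,\dots,i_n$, with $n\ge0$ and all $(i_k,i_{k+1})\in E$, such that the sets
\[
Z_{-1}=X,\qquad Z_k=c_t(\sigma_{i_k}(Z_{k-1}))
\]
satisfy $A_{i_n}\sbs Z_n$.
\end{itemize}
Availability is monotone in $X$, so each $c_t$ is well defined. Evaluating $c_t$ on a state takes at most $m+1$ additions of sets $A_i$. Availability on level $t+1$ is reachability among pairs of an index and a state, with edges computed by $c_t$. By Savitch's algorithm \cite{Sa70}, each level adds polynomially much space. So $c_m$ can be evaluated on states in polynomial space. Note that each $A_j$ is a state.

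Call $E$ \emph{sound} if $A_i\sbs c(A_j)$ for all $(i,j)\in E$. If $E$ is sound, then $c_t(X)\sbs c(X)$, by induction on $t$. For the induction step we show, by descending induction on $k$, that $A_{i_k}\sbs c(Z_{k-1})$. For $k=n$ we have $A_{i_k}\sbs Z_k$, and for $k<n$ we have $A_{i_k}\sbs c(A_{i_{k+1}})\sbs c(Z_k)$. In both cases $\sigma_{i_k}(Z_{k-1})$ generates $A_{i_k}$ under $c$, and hence so does $Z_{k-1}$.

Start with $E=\emptyset$. As long as there is a new pair $(i,j)$ with $A_i\sbs c_m(A_j)$, add it to $E$ and recompute $c_m$. This takes at most $m^2$ rounds and keeps $E$ sound. It remains to prove that $c_m=c$ for the final $E$. This follows from the next claim, taken with $t=m$.

\emph{Claim.} If $i$ has a derivation from $X$ that uses at most $t\le m$ distinct nonzero indices, then $i$ is available at $X$ on level $t$.

We use induction on the size of the derivation. The case $i=0$ is clear. Let $i\ge1$, and put $Z_0=c_{t-1}(\sigma_i(X))$. If no subtree $T_s$ uses $i$, the induction hypothesis on level $t-1$ gives $A_i\sbs Z_0$, and we take $n=0$.

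Otherwise let $T_s$ be the first subtree that uses $i$, and put $j=j_s$. The hypothesis for the earlier subtrees shows that $T_s$ starts from a subset of $Z_0$. So $j$ is available at $Z_0$ on level $t$. We may prefix $i$ to the sequence for $j$, provided that $(i,j)\in E$.

Consider a vertex of $T_s$ with index $k\ge1$. The values of $\sigma_k$ are subsets of $A_k$. Applying the induction hypothesis on level $m$ to the children of the vertex, in order, gives $A_{k'}\sbs c_m(A_k)$ for the index $k'$ of each child. Following a branch from the root of $T_s$ to an occurrence of $i$, we obtain $A_i\sbs c_m(A_j)$. Hence $(i,j)\in E$.
\end{proof}

\section{Conclusion}\label{s:con}

Lemma~\ref{l:four} and the results of Section~\ref{s:entail} combine into the following classification.

\begin{corollary}
In a classical language with countably infinitely many variables, consider a class of entrenchment relations defined by properties from Table~\ref{t:prop}, including Right Monotonicity and Right Conjunction. It is one of the four classes below, and entailment over it is complete for the complexity class shown.
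\begin{center}\upshape
\begin{tabular}{lcc}
 & maxiconsistent & weak maxiconsistent\\\hline
$\MC$ & coNP & EXPTIME\\
$\TC$ & coNP & PSPACE\\
$\wdTC$ & coNP & coNP\\
$\dTC$ & coNP & coNP
\end{tabular}
\end{center}
\end{corollary}

Among these classes, Weak Left Disjunction thus marks the limit of the preferential representation for weak maxiconsistent inference. The next larger class is that of all partial entrenchments. By Corollary~\ref{c:fo}, it already has no characterization on finite languages by Horn rules and finitely many first-order postulates.

We have not treated Connectivity, or classes that lack one of the two base properties. We also leave open whether the Horn rules valid for $\wev$ over $\TC$ or $\MC$ have a finite basis.

\begin{thebibliography}{99}

\bibitem{B06} J.~Ben-Naim. Lack of finite characterizations for the distance-based revision. arXiv:cs/0606082, 2006.

\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer. Alternation. \emph{J. ACM} 28:114--133, 1981.

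\bibitem{CER24} A.~Ciabattoni, C.~Eisenhofer and D.~Rozplokhas. Strongly analytic calculi for KLM logics with SMT-based prover. In \emph{Proc. KR}, 2024.

\bibitem{FH94} N.~Friedman and J.~Y. Halpern. On the complexity of conditional logics. In \emph{Proc. KR}, 202--213, 1994.

\bibitem{FSS84} M.~Furst, J.~B. Saxe and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory} 17:13--27, 1984.

\bibitem{GM94} P.~G\"ardenfors and D.~Makinson. Nonmonotonic inference based on expectations. \emph{Artificial Intelligence} 65:197--245, 1994.

\bibitem{G99} K.~Georgatos. To preference via entrenchment. \emph{Ann. Pure Appl. Logic} 96:141--155, 1999.

\bibitem{G00} K.~Georgatos. Entrenchment relations: a uniform approach to nonmonotonicity. arXiv:cs/0007040, 2000.

\bibitem{KLM90} S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44:167--207, 1990.

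\bibitem{LM92} D.~Lehmann and M.~Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence} 55:1--60, 1992.

\bibitem{LR91} S.~Lindstr\"om and W.~Rabinowicz. Epistemic entrenchment with incomparabilities and relational belief revision. In \emph{The Logic of Theory Change}, Springer, 1991.

\bibitem{LO78} C.~L. Lucchesi and S.~L. Osborn. Candidate keys for relations. \emph{J. Comput. System Sci.} 17:270--279, 1978.

\bibitem{Sa70} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. System Sci.} 4:177--192, 1970.

\bibitem{S04} K.~Schlechta. \emph{Coherent Systems}. Elsevier, 2004.

\bibitem{TY14} G.~Tur\'an and J.~Yaggie. Non-characterizability of belief revision: an application of finite model theory. arXiv:1403.6512, 2014.

\end{thebibliography}
\end{document}
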